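# Upper and Lower Bounds on the Number of Bush Reconstructions for the Traffic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bush algorithms for the traffic assignment problem alternate between equilibrating flows on acyclic subnetworks and reconstructing those subnetworks. Zheng and Peeta (2014) gave a cost scaling rule for the reconstruction and argued convergence in the limit. This paper presents two new rules with explicit iteration bounds for continuous nondecreasing arc costs. Both delete only unused arcs and need only approximate equilibration. The first rule averages distance labels and applies to any number of origins. If free-flow times are at least $\tau>0$ and the bush distances encountered are at most $C$, each reconstruction multiplies an upper bound on the objective error by at most $1-\tau/(2C)$. If the costs are also Lipschitz, the bushes contain all equilibrium routes after an explicit number of reconstructions. The second rule applies to one origin. With $n$ nodes and arc costs at most $c_{\max}$, it reaches an ε-optimal flow on the whole network after $O(n\log(nc_{\max}/\varepsilon))$ reconstructions. If $\tau>0$, it reaches an equilibrium bush after $O(n\log(nc_{\max}/\tau))$ reconstructions. Both bounds are optimal up to logarithmic factors among deterministic bush algorithms that learn the cost functions only from the equilibration results. The bounds count reconstructions, not the work of equilibration.

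**Key words:** traffic assignment, bush, cost scaling, successive approximation, iteration complexity

## 1. Introduction

The traffic assignment problem (TAP) asks for flows under which no traveler can switch to a cheaper route. Beckmann et al. (1956) showed that these user equilibrium (UE) flows minimize a convex function. Planning applications need precise solutions on large networks, and bush algorithms (Bar-Gera, 2002; Dial, 2006; Nie, 2010) are among the standard ways to obtain them.

A bush algorithm confines the flow of each origin to an acyclic subnetwork, called a bush. It solves the equilibrium problem on the bushes, known as the restricted master problem (RMP), and then reconstructs them. Reconstruction is delicate, because a useful arc may close a directed cycle with arcs that carry flow. Zheng and Peeta (2014) addressed this difficulty with their ε-optimal bush algorithm (ε-BA). They gave a linear-time test that certifies ε-optimality inside a bush, and a threshold, proportional to ε, beyond which arcs may be added safely. They concluded that the bushes approach the UE bushes as ε tends to zero.

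That result does not say how many reconstructions are needed. The other guarantees for bush algorithms that we know of are also asymptotic, or rest on the finiteness of the exponentially large set of bushes. Methods that do not use bushes are better understood. One origin can be handled in polynomial time by cycle canceling or ε-relaxation (Karzanov and McCormick, 1997; Bertsekas et al., 1997). For affine costs, strongly polynomial algorithms exist for one origin (Végh, 2016) and for several (Cui et al., 2026). Chen et al. (2025) approximate directed multi-commodity flows in almost-linear time per commodity. None of these results bounds the outer loop of a bush algorithm.

In this paper we give what are, to our knowledge, the first convergence rate and the first polynomial bound for that loop. Arc costs are continuous, nonnegative and nondecreasing. Let $n$ be the number of nodes, $\tau$ the least free-flow time, and $c_{\max}$ the largest arc cost at the total demand. We prove the following.

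(i) For any number of origins and $\tau>0$, a label averaging rule converges linearly, with factor $1-\tau/(2C)$ per reconstruction. Here $C$ bounds the bush distances in the RMP solutions. The factor has no other dependence on the network, the number of origins or the steepness of the costs (Theorem 1(a)).

(ii) If the costs are also Lipschitz, as BPR functions are, this rule finds UE bushes after $C/\tau$ times a logarithmic number of reconstructions. No strict complementarity is required (Theorem 1(b)).

(iii) For one origin, a slow cost scaling rule needs only $O(n\log(nc_{\max}/\max\{\varepsilon,\tau\}))$ reconstructions to obtain an ε-optimal flow on the whole network. When $\tau>0$, it finds a UE bush within $O(n\log(nc_{\max}/\tau))$ reconstructions (Theorem 2).

(iv) Every deterministic bush algorithm that treats the RMP solver as a black box needs $\Omega(n)$ reconstructions on some instance with one origin and $C/\tau=O(n)$, even to come within a factor of two of the optimal objective (Theorem 3).

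The bound for several origins is pseudo-polynomial, since it is linear in $C/\tau$. None of the bounds counts the work inside the RMP, and we do not claim to improve the running times of the methods without bushes cited above.

Several ingredients come from earlier work. Building a bush from the arcs along which a label increases goes back to Dial (1971). Averaging dual solutions is a stabilization device in column generation (Wentges, 1997; Ben-Ameur and Neto, 2007). It is known there that the gap contracts whenever pricing at the averaged point finds no improving column (see Pessoa et al., 2018). A related contraction underlies optimization with ball oracles (Carmon et al., 2020). The new observation is that a bush ordered by averaged labels forces such a contraction in every iteration, while retaining all arcs that carry flow. Our label proximity lemma adapts the bounds on potential changes in cost scaling (Goldberg and Tarjan, 1990). The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin (1983).

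Section 2 fixes notation, and Section 3 states the two algorithms. Section 4 proves the upper bounds. Section 5 treats implementation, Section 6 proves the lower bound, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Notation

Let $G=(N,A)$ be a directed network with $n=|N|\ge2$ nodes and a set $\mathcal P$ of origins. Every node is reachable from every origin. The demand from origin $p$ to node $q\ne p$ is $b_{pq}\ge0$, and $q$ is a destination of $p$ if $b_{pq}>0$. The total demand is $D>0$, and the smallest positive demand is $b_{\min}$.

Each arc $a$ has a continuous nondecreasing cost $c_a:[0,\infty)\to[0,\infty)$. Put

$$\tau=\min_a c_a(0),\qquad c_{\max}=\max_a c_a(D),$$

and assume $c_{\max}>0$. For node labels $\gamma$ and an arc $a=(i,j)$, write $\Delta_a\gamma=\gamma_j-\gamma_i$.

**Definition 1.** (bush). A bush of origin $p$ is a set of arcs that contains no directed cycle and in which every node is reachable from $p$.

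**Definition 2.** (order set). The order set of labels $\gamma$ is $\mathcal B(\gamma)=\{a\in A:\Delta_a\gamma>0\}$.

An order set never contains a directed cycle. It is therefore a bush of $p$ as soon as it contains a spanning tree directed away from $p$.

### 2.2 Origin-based traffic assignment

A feasible flow $\mathbf x$ consists of nonnegative arc flows $x^p_a$ such that, for each origin $p$, the net inflow of $\mathbf x^p$ at each node $q\neq p$ is $b_{pq}$. An arc is active for $p$ if $x^p_a>0$. The volume of arc $a$ is $v_a=\sum_p x^p_a$. The UE flows are the feasible minimizers of

$$Z(\mathbf x)=\sum_{a\in A}\int_0^{v_a}c_a(u)\,du. \tag{1}$$

The minimum $Z^*$ is attained, and all UE flows have the same arc costs (Patriksson, 1994).

Flow conservation gives, for all labels $\gamma$ with $\gamma_p=0$,

$$\sum_a x^p_a\,\Delta_a\gamma=\sum_q b_{pq}\gamma_q. \tag{2}$$

Call $\mathbf x$ acyclic if the active arcs of each origin contain no directed cycle. Such a flow decomposes into routes of at most $n-1$ arcs, so

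$$v_a\le D\quad\text{for all }a,\qquad \sum_{p,a}x^p_a\le (n-1)D. \tag{3}$$

If $\tau>0$, every UE flow is acyclic.

**Definition 3.** (ε-optimality; Tardos, 1985). A feasible flow is ε-optimal in $G$ if each origin $p$ has labels $\gamma^p$ such that $c_a(v_a)-\Delta_a\gamma^p$ is at least $-\varepsilon$ on every arc and at most $\varepsilon$ on every arc active for $p$. Restricting these conditions to the bush of each origin defines ε-optimality in the bushes.

The RMP with surcharge $\lambda\ge0$ is the TAP with composite costs $c_a+\lambda$, in which each origin $p$ may use only its bush $\mathcal B^p$. Given a feasible flow for this problem, the *bush distances* $d^p$ are the shortest distances from $p$ in $\mathcal B^p$ under the costs $c_a(v_a)+\lambda$. The reduced costs are

$$r^p_a=c_a(v_a)+\lambda-\Delta_a d^p,\qquad a\in A. \tag{4}$$

They are nonnegative on $\mathcal B^p$ and zero on a spanning tree of $\mathcal B^p$ directed away from $p$, which we call a *tight tree*. Outside $\mathcal B^p$ they may be negative.

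**Definition 4.** (ε-balanced flow). A feasible flow of the RMP is ε-balanced if $r^p_a\le\varepsilon$ whenever $x^p_a>0$.

The 0-balanced flows are the exact solutions of the RMP. Section 5.1 shows that the stopping test of ε-BA certifies balance.

**Definition 5.** (UE bushes). Bushes $\mathcal B^p$, $p\in\mathcal P$, are UE bushes if they support a UE flow.

On UE bushes, every exact solution of the RMP with $\lambda=0$ is a UE flow, so no further reconstruction is needed. Nie (2010) and Zheng and Peeta (2014) use a stricter definition, which excludes negative reduced costs even at nodes without flow. The bush of Theorem 2 meets that definition too.

## 3. Bush algorithms and two reconstruction rules

### 3.1 Bush algorithm and ε-BA

A bush algorithm maintains a feasible flow and repeats two steps. First, it chooses for each origin a bush that contains all the active arcs of that origin. Second, it solves the RMP on these bushes, exactly or approximately, and possibly with a surcharge. One repetition is an *iteration*, and it contains one reconstruction.

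In ε-BA the RMP is stopped by a test with a parameter $\mu$, which is halved after each reconstruction. Zheng and Peeta (2014, Lemmas 3–5) show that the flow is then ε-optimal in the bushes with $\varepsilon\le n\mu$, and they admit arcs whose reduced cost is below $-2(n-1)\varepsilon$. Arcs outside the bushes may still have very negative reduced costs, so a small ε does not by itself imply a small error on $G$.

Both rules below use order sets, so acyclicity needs no threshold. They control the arcs outside the bushes through a margin. An omitted arc has label difference at most zero and composite cost at least $\tau+\lambda$. Its reduced cost cannot become negative until its label difference has grown by that amount.

### 3.2 Label averaging bush algorithm (LA-BA)

This algorithm allows any number of origins. It requires $\tau>0$ and uses no surcharge. It stores averaged labels $\pi^p$, averaged arc costs $t$, and a lower bound $\ell$ on $Z^*$. Write

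$$s^p_a=t_a-\Delta_a\pi^p,\qquad \Gamma=Z(\mathbf x)-\ell .$$

**LA-BA:**

*Step 0.* Set $t_a=c_a(0)$. Let $\pi^p$ be the shortest distances from $p$ in $G$ under $t$. Load the demand on shortest path trees to obtain $\mathbf x$, and set $\ell=\sum_{p,q}b_{pq}\pi^p_q$.

*Step 1.* If $\Gamma=0$, stop. Otherwise set $\mathcal B^p=\mathcal B(\pi^p)$ for each $p$, and $\varepsilon=\min\{\tau/2,\ \Gamma/(2nD)\}$.

*Step 2.* Replace $\mathbf x$ by an ε-balanced flow on these bushes whose objective is no larger. Compute $d^p$, $r^p$ and $g=\sum_{p,a}x^p_ar^p_a$.

*Step 3.* Let $\theta$ be the largest number in $[0,1]$ such that $(1-\theta)s^p_a+\theta r^p_a\ge0$ for all $p\in\mathcal P$ and $a\in A$.

*Step 4.* Make the following updates and go to Step 1:

$$\pi^p\leftarrow(1-\theta)\pi^p+\theta d^p,\qquad t\leftarrow(1-\theta)t+\theta c(v),\qquad \ell\leftarrow(1-\theta)\ell+\theta\,(Z(\mathbf x)-g).$$

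### 3.3 Slow scaling bush algorithm (SS-BA)

This algorithm is for one origin, whose superscript we omit. It allows $\tau=0$. It creates a margin $\sigma=\tau+\lambda$ by a surcharge and then withdraws the surcharge gradually. Unlike the parameter $\mu$ of ε-BA, the surcharge is part of the costs being equilibrated.

**SS-BA:**

*Step 0.* Set $\sigma=2n^2c_{\max}$ and $\lambda=\sigma-\tau$. Load the demand on a tree of routes with the fewest arcs to obtain $\mathbf x$. Let $d$ be the shortest distances in $G$ under $c_a(x_a)+\lambda$.

*Step 1.* Set $\mathcal B=\mathcal B(d)$.

*Step 2.* Set $\sigma\leftarrow\max\{\tau,(1-\frac1{2n})\sigma\}$ and $\lambda\leftarrow\sigma-\tau$.

*Step 3.* Replace $\mathbf x$ by a $\frac{\sigma}{2n}$-balanced flow on $\mathcal B$ for the surcharge $\lambda$, and replace $d$ by its bush distances. Go to Step 1.

The algorithm is stopped when $\sigma$ reaches the desired tolerance or equals $\tau$.

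## 4. Bounds on the number of reconstructions

### 4.1 Label averaging for any number of origins

Throughout this subsection $\tau>0$. Let $C$ be an upper bound on all bush distances computed in Step 2 of LA-BA. The value $C=(n-1)c_{\max}$ is always valid, and Section 5.2 gives a smaller one. The algorithm does not need to know $C$. Since $n\ge2$, we have $C\ge\tau$.

**Lemma 1.** *Whenever LA-BA enters Step 1, $t_a\ge\tau$ and $s^p_a\ge0$ for all $p$ and $a$, and $\mathcal B(\pi^p)$ is a bush containing the active arcs of $p$. In Step 3, $\theta\ge\tau/C$.*

*Proof.* After Step 0 the inequalities hold by the definition of shortest distances. The arcs of the shortest path tree of $p$ have $\Delta_a\pi^p=c_a(0)>0$, so the tree lies in $\mathcal B(\pi^p)$.

Suppose that the claims hold on entering Step 1. Step 2 can then be carried out, because an exact solution of the RMP meets its requirements.

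If $a\in\mathcal B^p$, then $s^p_a$ and $r^p_a$ are both nonnegative, and $a$ does not restrict $\theta$. If $a\notin\mathcal B^p$, then $\Delta_a\pi^p\le0$ and hence $s^p_a\ge\tau$. Also $r^p_a\ge\tau-C$, because all bush distances lie in $[0,C]$. Therefore

$$(1-\theta)s^p_a+\theta r^p_a\ge\tau-\theta C,$$

and $\theta=\tau/C$ is admissible.

Step 4 replaces $s^p_a$ by $(1-\theta)s^p_a+\theta r^p_a\ge0$, and it keeps $t_a\ge\tau$. Finally, let $a\in\mathcal B^p$ be active after Step 2, or belong to a tight tree. Then $\Delta_a\pi^p>0$ before the update, and

$$\Delta_ad^p=c_a(v_a)-r^p_a\ge\tau-\varepsilon>0.$$

Every convex combination of these two differences is positive. The new order set thus contains a spanning tree and all active arcs. □

In the next lemma, $L>0$ is a common Lipschitz constant of the costs on $[0,D]$. If there is none, take $L=\infty$, so that the terms divided by $L$ vanish.

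**Lemma 2.** *Whenever LA-BA enters Step 1, every acyclic feasible flow $\mathbf y$, with volumes $w$, satisfies*

$$Z(\mathbf y)\ \ge\ \ell+\sum_{p,a}y^p_as^p_a+\frac{\|c(w)-t\|_2^2}{2L}. \tag{5}$$

*In particular, $\ell\le Z^*$.*

*Proof.* For $\alpha,\beta\in[0,D]$ we have

$$\int_\alpha^\beta\big(c_a(u)-c_a(\alpha)\big)\,du\ \ge\ \frac{(c_a(\beta)-c_a(\alpha))^2}{2L}. \tag{6}$$

For $L=\infty$ this is monotonicity. For finite $L$ and $\beta>\alpha$, the integrand is at least the positive part of $c_a(\beta)-c_a(\alpha)-L(\beta-u)$. That function integrates to the right side of (6). The case $\beta<\alpha$ is symmetric.

Taking $\alpha=0$ and $\beta=w_a$, and summing over arcs, gives

$$Z(\mathbf y)\ge c(0)\cdot w+\frac{\|c(w)-c(0)\|_2^2}{2L}.$$

By (2), $c(0)\cdot w=\ell+\sum_{p,a}y^p_as^p_a$ after Step 0. So (5) holds initially.

Now let $\mathbf x$, with volumes $v$, be the flow found in Step 2. Applying (2) to both $\mathbf x$ and $\mathbf y$ with the labels $d^p$ gives

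$$c(v)\cdot(w-v)=\sum_{p,a}y^p_ar^p_a-g.$$

Hence (6), with $\alpha=v_a$ and $\beta=w_a$, yields

$$Z(\mathbf y)\ \ge\ Z(\mathbf x)-g+\sum_{p,a}y^p_ar^p_a+\frac{\|c(w)-c(v)\|_2^2}{2L}. \tag{7}$$

Add $1-\theta$ times (5) to $\theta$ times (7). By convexity of the squared norm, the result implies (5) for the updated $\ell$, $s$ and $t$. The last claim follows by taking $\mathbf y$ to be a UE flow, since $s\ge0$. □

**Lemma 3.** *Each iteration of LA-BA multiplies $\Gamma$ by at most $1-\tau/(2C)$.*

*Proof.* Let $\Gamma$ and $\ell$ be the values in Step 1, and let $\mathbf x$ be the flow found in Step 2. By (3) and the choice of ε, $g\le\varepsilon(n-1)D\le\Gamma/2$. The objective has not increased, so $Z(\mathbf x)-\ell\le\Gamma$. The new value of $\Gamma$ is

$$(1-\theta)(Z(\mathbf x)-\ell)+\theta g\ \le\ (1-\theta/2)\,\Gamma,$$

and $\theta\ge\tau/C$ by Lemma 1. □

The next lemma turns a small gap into an exact statement about routes.

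**Lemma 4.** *Suppose that $L<\infty$, and put*

$$\delta^*=\min\Big\{\frac{\tau b_{\min}}2,\ \frac{\tau^2}{32Ln^2}\Big\}.$$

*If $\Gamma\le\delta^*$ on entering Step 1, then $\mathcal B(\pi^p)$ contains every route from $p$ to one of its destinations that is shortest under the equilibrium costs.*

*Proof.* Let $\mathbf x^*$ be a UE flow, with arc costs $t^*$. Since $Z^*-\ell\le\Gamma$, inequality (5) gives

$$\sum_{p,a}x^{*p}_as^p_a\le\delta^*,\qquad \|t^*-t\|_\infty\le\sqrt{2L\delta^*}\le\frac{\tau}{4n}.$$

Fix an origin $p$ and a destination $q$ of $p$. For a route $R$ from $p$ to $q$, put

$$s(R)=\sum_{a\in R}s^p_a=\sum_{a\in R}t_a-\pi^p_q.$$

Decompose $\mathbf x^*$ into routes. The routes from $p$ to $q$ carry $b_{pq}$ units and all $s^p_a$ are nonnegative. So one of these routes, $R_0$, has $s(R_0)\le\delta^*/b_{pq}\le\tau/2$.

Any shortest route $R$ under $t^*$ has the same $t^*$-cost as $R_0$. Therefore

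$$s(R)\le s(R_0)+2(n-1)\frac{\tau}{4n}<\tau.$$

Every arc of $R$ thus has $s^p_a<\tau\le t_a$, which means $\Delta_a\pi^p>0$. □

**Theorem 1.** *Let $\tau>0$, and let $\mathbf x^k$ be the flow after $k$ iterations of LA-BA, for any number of origins. If the algorithm stops, keep its final state for all later $k$.*

*(a) For every $k$,*

$$Z(\mathbf x^k)-Z^*\le\Big(1-\frac{\tau}{2C}\Big)^kZ(\mathbf x^0).$$

*In particular, the error is at most $\delta>0$ once $k\ge\frac{2C}{\tau}\ln\frac{Z(\mathbf x^0)}{\delta}$.*

*(b) If the costs are $L$-Lipschitz on $[0,D]$, then for every*

$$k\ \ge\ \frac{2C}{\tau}\,\ln\Big(Z(\mathbf x^0)\max\Big\{\frac{2}{\tau b_{\min}},\frac{32Ln^2}{\tau^2}\Big\}\Big)$$

*the order sets $\mathcal B(\pi^p)$ after iteration $k$ are UE bushes. They contain every equilibrium route.*

*Proof.* Initially $\ell\ge0$, so $\Gamma\le Z(\mathbf x^0)$. Lemma 2 gives $Z(\mathbf x)-Z^*\le\Gamma$, and Lemma 3 then gives (a). For $k$ as in (b), Lemma 3 gives $\Gamma\le\delta^*$, and Lemma 4 applies. □

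The number of iterations in (b) does not depend on the accuracy finally required. It also does not depend on how close an unused route comes to being shortest, or on how little flow a used route carries.

### 4.2 Slow scaling for one origin

For one origin, a small change in the surcharge can move the labels only a little, however steep or flat the costs are.

**Lemma 5.** *Let $\mathcal B$ be a bush of the single origin, and let $0\le\lambda'\le\lambda$. On $\mathcal B$, let $\mathbf x$ be ε-balanced for the surcharge $\lambda$, and let $\mathbf x'$ be $\varepsilon'$-balanced for the surcharge $\lambda'$. Let $d$ and $d'$ be their bush distances, and put $\eta=\max\{\varepsilon,\ \lambda-\lambda'+\varepsilon'\}$. Then*

$$|\Delta_ad'-\Delta_ad|\le(n-1)\eta\qquad\text{for all }a\in A.$$

*Proof.* Put $e=d'-d$ and sort the nodes by $e$. It suffices to show that consecutive values differ by at most $\eta$. Suppose that two consecutive values differ by more, and let $S$ be the set of nodes above that gap. Then $\Delta_ae>\eta$ on arcs entering $S$, and $\Delta_ae<-\eta$ on arcs leaving $S$.

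If an arc $a\in\mathcal B$ has $x_a>x'_a$, it is active in $\mathbf x$. Hence

$$\Delta_ad\ge c_a(x_a)+\lambda-\varepsilon\ge c_a(x'_a)+\lambda'-\varepsilon\ge\Delta_ad'-\varepsilon,$$

and $a$ cannot enter $S$. If instead $x'_a>x_a$, then

$$\Delta_ad'\ge c_a(x'_a)+\lambda'-\varepsilon'\ge c_a(x_a)+\lambda'-\varepsilon'\ge\Delta_ad-(\lambda-\lambda'+\varepsilon'),$$

and $a$ cannot leave $S$.

So $x'_a\ge x_a$ on all arcs entering $S$, and $x'_a\le x_a$ on all arcs leaving $S$. The two flows have the same net inflow into $S$. It follows that $x'_a=x_a$ on every arc crossing the cut.

If the origin is outside $S$, a tight tree for $d$ has an arc $a$ entering $S$. On this arc,

$$\Delta_ad=c_a(x_a)+\lambda\ge c_a(x'_a)+\lambda'\ge\Delta_ad',$$

which contradicts $\Delta_ae>\eta$.

If the origin is in $S$, a tight tree for $d'$ has an arc $a$ leaving $S$. On this arc,

$$\Delta_ad'=c_a(x_a)+\lambda'\ge\Delta_ad-(\lambda-\lambda'),$$

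which contradicts $\Delta_ae<-\eta$. □

**Lemma 6.** *Whenever SS-BA enters Step 1, the labels $d$ are the shortest distances in the whole network $G$ under $c_a(x_a)+\lambda$, and every active arc has $r_a\le\sigma/(2n)$. The set $\mathcal B(d)$ is a bush containing all active arcs, and its bush distances are $d$.*

*Proof.* We first show that the second sentence follows from the first. Every composite cost is at least $\sigma>0$. So the arcs of a shortest path tree have $\Delta_ad\ge\sigma$, and active arcs have $\Delta_ad\ge\sigma-\sigma/(2n)>0$. All of these arcs lie in $\mathcal B(d)$.

We prove the first sentence by induction. After Step 0, an active arc $a=(i,j)$ ends a route to $j$ with the smallest possible number $m$ of arcs. This route costs at most $m(\lambda+c_{\max})$, while $d_j\ge m\lambda$. Its reduced costs are nonnegative and add up to its cost minus $d_j$. Thus $r_a\le(n-1)c_{\max}\le\sigma/(2n)$.

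Suppose that the claim holds for $\mathbf x,d,\sigma,\lambda$, and use primes for the values one iteration later. Both flows lie on the bush $\mathcal B(d)$. Apply Lemma 5 with $\varepsilon=\sigma/(2n)$ and $\varepsilon'=\sigma'/(2n)$. Since $\lambda-\lambda'=\sigma-\sigma'\le\sigma/(2n)$, we have $\eta\le\sigma/n$.

An arc outside $\mathcal B(d)$ has $\Delta_ad\le0$. Therefore

$$\Delta_ad'\le\frac{n-1}{n}\,\sigma\le\sigma'\le c_a(x'_a)+\lambda'. \tag{8}$$

The new reduced costs are thus nonnegative outside the bush as well as inside it. They vanish on a spanning tree, so $d'$ are the shortest distances in $G$. The bound on active arcs is the requirement of Step 3. □

**Theorem 2.** *Consider one origin and arbitrary continuous, nonnegative, nondecreasing costs.*

*(a) After $k$ iterations of SS-BA, the flow is $\sigma_k$-optimal in $G$ for the original costs, where*

$$\sigma_k=\max\Big\{\tau,\ 2n^2c_{\max}\Big(1-\frac1{2n}\Big)^k\Big\}.$$

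*(b) If $\tau>0$, then after*

$$\Big\lceil 2n\ln\frac{2n^2c_{\max}}{\tau}\Big\rceil$$

*iterations the set $\mathcal B(d)$ is a UE bush. Moreover, for every $\varepsilon\in[0,\tau/(2n)]$, each ε-balanced flow on this bush with $\lambda=0$ has no negative reduced cost in $G$, and so is ε-optimal in $G$.*

*Consequently, for $0<\varepsilon\le c_{\max}$, an ε-optimal flow in $G$ is obtained with $O(n\log(nc_{\max}/\max\{\varepsilon,\tau\}))$ reconstructions.*

*Proof.* After $k$ iterations, $\sigma=\sigma_k$. By Lemma 6, the quantity $c_a(x_a)-\Delta_ad=r_a-\lambda$ is at least $-\lambda\ge-\sigma_k$ on every arc. It is at most $\sigma_k/(2n)$ on active arcs. This proves (a).

After the number of iterations stated in (b), $\sigma=\tau$ and $\lambda=0$. An ε-balanced flow on $\mathcal B(d)$ with $\varepsilon\le\tau/(2n)$ is then an admissible result of the next Step 3. By (8), it has no negative reduced cost in $G$. The case $\varepsilon=0$ shows that $\mathcal B(d)$ supports a UE flow.

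For the last claim, use (a) if $\varepsilon\ge\tau$. Otherwise use (b), followed by one RMP with tolerance $\min\{\varepsilon,\tau/(2n)\}$. □

Theorem 2 also covers the subproblem of one origin in a network with several origins, since fixed background flows only shift the cost functions. Its proof does not extend to the joint problem. When other origins move, an arc can become more expensive while the flow of the given origin on it falls, and the cut argument of Lemma 5 fails.

## 5. Implementation

### 5.1 Stopping the RMP

Any RMP solver can be used, provided that it delivers the required balance and, in LA-BA, does not increase the objective. The test of Zheng and Peeta (2014) certifies balance as follows.

Let $\hat c$ be the current composite costs, and let $\mu>0$. For a node $j$ reached by the flow of an origin, let $f_j$ be its shortest distance in the bush under $\hat c+\mu$. Let $f'_j$ be its shortest distance over the active arcs under $-\hat c+\mu$. The node is *eligible* if $f_j+f'_j<0$.

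**Proposition 1.** *If no origin has an eligible node, the flow is $2(n-1)\mu$-balanced.*

*Proof.* An active arc $a=(i,j)$ ends a route $Q$ of active arcs that starts at the origin. A shortest route to $j$ in the bush gives $f_j\le d_j+(n-1)\mu$. The route $Q$ gives $f'_j\le-\hat c(Q)+(n-1)\mu$. Since $f_j+f'_j\ge0$, we obtain $\hat c(Q)-d_j\le2(n-1)\mu$. The left side is the sum of the nonnegative reduced costs along $Q$, so it is at least $r_a$. □

It therefore suffices to run the test with $\mu$ equal to the required tolerance divided by $2n$. Apart from the RMP and the evaluation of the costs and of $Z$, an iteration of either algorithm takes $O(|A|+n\log n)$ arithmetic operations per origin. Sorting the labels gives the topological order, and one scan gives the bush distances.

### 5.2 The parameters $C$ and $\tau$

The estimate $C\le(n-1)c_{\max}$ is pessimistic for steep costs. Suppose that a number $\bar C$ is known that exceeds every equilibrium distance from an origin to a node. Add an artificial arc of constant cost $\bar C$ from each origin to every other node. At equilibrium these arcs lie on no shortest route, so the UE flows do not change. In LA-BA, $\pi^p_j>0=\pi^p_p$ for all $j\ne p$, so the artificial arcs leaving $p$ always belong to $\mathcal B(\pi^p)$. Theorem 1 then holds on the enlarged network with $C=\bar C$. Intermediate flows may use the artificial arcs.

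If $\tau=0$ and there are several origins, run LA-BA on the costs $c_a+\lambda$ with $\lambda=\delta/(2nD)$. By (3), the surcharge changes the objective of an acyclic flow by at most $\delta/2$. An error of $\delta/2$ in the modified problem thus gives an error of at most $\delta$ in the original one. Theorem 1(a) applies with $\lambda$ in place of $\tau$, but the resulting count is no longer logarithmic in $1/\delta$.

## 6. Worst-case analysis

A lower bound must limit what the reconstruction rule knows. We use a model in which it learns about congestion only from the flows that the RMP solver returns.

**Definition 6.** (black-box bush algorithm). A black-box bush algorithm is deterministic and starts with the demand on routes that are shortest in free-flow time or in number of arcs. In each iteration it chooses a surcharge $\lambda\ge0$ and bushes containing all active arcs. It then receives an exact solution of the RMP, which may be any such solution. It knows the network, the demands, $\tau$ and $c_{\max}$. It knows each function $c_a$ only on the interval from zero to the largest volume that arc $a$ has carried in the initial flow or in a returned solution.

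With exact RMP solutions, LA-BA and SS-BA are both of this type. The model places no limit on computation or memory.

**Theorem 3.** *For every integer $h\ge1$ and every black-box bush algorithm, there is an instance with one origin, $n=3h+1$ nodes, continuous piecewise affine costs, $\tau=1$ and $c_{\max}=12h+1$, together with valid RMP solutions $\mathbf x^1,\dots,\mathbf x^h$, such that*

$$Z(\mathbf x^k)\ge2Z^*\quad\text{and}\quad Z(\mathbf x^k)-Z^*\ge Z(\mathbf x^0)/4\qquad\text{for }1\le k\le h.$$

*On every instance of the family used, LA-BA with exact RMP solutions has $C\le12h+2$.*

*Proof.* The nodes are $o_0,\dots,o_h$ and $y_i,z_i$ for $1\le i\le h$. One unit travels from $o_0$ to $o_h$. A *bypass* arc $(o_0,o_h)$ has cost $\min\{1+48hv,\,12h\}$ at volume $v$.

The other arcs form a chain of $h$ blocks. Block $i$ has arcs from $o_{i-1}$ to $y_i$ and $z_i$, arcs from $y_i$ and $z_i$ to $o_i$, and the two arcs $(y_i,z_i)$ and $(z_i,y_i)$.

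Each block has a hidden bit, which names one of $y_i,z_i$ the *front* node and the other the *rear* node. The arc from $o_{i-1}$ to the rear node and the arc from the front node to $o_i$ are *narrow*. With $u_i=4^{i-h}/16$, a narrow arc of block $i$ costs

$$1+12h\min\{1,\max\{0,\ v/u_i-1\}\}.$$

This equals $1$ for $v\le u_i$ and $12h+1$ for $v\ge2u_i$. All other chain arcs cost $1$.

Call the arc from the front node to the rear node the *link* of the block. The route through all the links avoids every narrow arc, so $Z^*\le3h$. The initial flow lies on the bypass, so $Z(\mathbf x^0)\le12h$.

Suppose that a bush contains the bypass but not the link of block $i$. Consider an exact RMP solution for any $\lambda\ge0$. Every chain route in the bush uses a narrow arc of block $i$. If such an arc carried $2u_i$ or more, the routes using it would cost more than $12h+\lambda$, and hence more than the bypass. This is impossible in an equilibrium. The total chain flow $F$ therefore satisfies

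$$F<4u_i\le1/4. \tag{9}$$

We fix the bits one at a time. Before iteration $k$, we maintain three properties:

- Bits $1,\dots,k-1$ are fixed, and the bypass is active.
- Every flow so far has chain flow below $u_k$.
- Every returned flow is a valid RMP solution for all values of the unfixed bits.

These hold for $k=1$. By the second property, every arc of the blocks $k,\dots,h$ has been observed only where its cost is $1$. So the bush and the surcharge chosen in iteration $k$ do not depend on the unfixed bits.

This bush contains the bypass. Being acyclic, it omits at least one of $(y_k,z_k)$ and $(z_k,y_k)$. Fix bit $k$ so that an omitted arc is the link. Solve the RMP with arbitrary provisional values for the later bits, and return the solution.

By (9), the chain flow is below $4u_k$, which equals $u_{k+1}$ when $k<h$. All arcs in later blocks then cost $1$, whatever their bits are. The returned flow is thus an RMP solution for all values of those bits, and the three properties persist.

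In each of the first $h$ iterations, the bypass carries more than $3/4$. Its cost is $12h$ on $[1/4,3/4]$, so $Z(\mathbf x^k)\ge6h$. Both stated inequalities follow.

It remains to bound $C$. The bushes of LA-BA always contain the bypass, because it leaves the origin. Hence every node on a used route has distance at most $12h$. If the chain carries no flow, every node other than $o_h$ has distance at most $3h$. Otherwise every $o_i$ lies on a used route. Any node not on a used route is then reached from such a route by at most two empty arcs, each of cost $1$. □

On these instances, Theorem 1(a) brings the error below $Z(\mathbf x^0)/4$ in $O(C/\tau)=O(h)$ iterations, and Theorem 3 requires more than $h$. So, in the black-box model, the linear dependence on $C/\tau$ cannot be improved in a bound that is free of the network size. Theorem 2 gives $O(n\log n)$ iterations on the same instances, against the lower bound $(n-1)/3$.

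## 7. Concluding comments

This paper replaces the limiting convergence of bushes in ε-BA by explicit iteration bounds for two new reconstruction rules. With positive free-flow times, label averaging converges linearly for any number of origins, and it identifies UE bushes after a bounded number of iterations when the costs are Lipschitz. With one origin, slow cost scaling needs a nearly linear number of reconstructions for all continuous nondecreasing costs. In the black-box model, both counts are optimal up to logarithmic factors.

Two questions remain open. The first is whether, for several origins, some rule that keeps all active arcs needs a number of reconstructions polynomial in the network size, $\log(C/\tau)$ and $\log(Z(\mathbf x^0)/\delta)$. The second is practical. We have not tested the rules numerically, and the steps that guarantee the bounds may be conservative on road networks.
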